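# Meta-Adaptive Control of Under-Actuated Nonlinear Systems: Optimal Rates and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a controller that meets $N$ unobserved environments for $T$ steps each, under adversarial disturbances. The unknown dynamics combine a shared representation of metric entropy $p$, such as a deep network, with $h$ environment-specific coefficients. Existing guarantees for this problem require the input to cancel the uncertainty directly. We treat general nonlinear systems and costs, assuming that a robust controller is available for each mixture of candidate models. Let $r=h/T+p/(NT)$. If the robust design depends on the model in a Lipschitz way, the optimal average excess cost is $\tilde\Theta(r)$. It is $\tilde\Theta(r^{2/3})$ when measured against the realized disturbance energy. Without the Lipschitz condition, the optimal rate is, up to logarithms,
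$$\sqrt r\,\exp\Big(-\Theta\Big(\sqrt{\ln(1+N/p)/h}\Big)\Big)+\frac hT .$$
Matching a controller that knows the representation then takes $p\,T^{\Theta(h\log T)}$ environments, instead of about $p/h$. The algorithm that attains this rate increases the weight of representations that make errors.

## 1 Introduction

A robot that has operated in many conditions ought to adapt quickly to the next one. Shi et al. [1] made this goal precise in their framework of online meta-adaptive control (OMAC). They proved that the average control error approaches the level certified for a controller that knows the dynamics. They left open the extension to general systems and costs, to deep representations, and to robust control. Two difficulties stand in the way.

The first concerns control. When the input can cancel the uncertainty, one Lyapunov function serves every model, and control reduces to prediction. In an under-actuated system each model needs its own feedback and Lyapunov function. The controller must commit to a model before the uncertainty acts, and it pays whenever it changes that model.

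The second concerns learning. If the environments are never observed, the parameters consistent with the data form a nonconvex set, even for a bilinear model. The standard tools for keeping a consistent estimate with few changes require convexity.

**Main contributions.** We determine the minimax rates for general systems and costs. The results need neither observed nor diverse environments.

| Dependence of the robust design on the model | Average excess cost | Result |
|---|---|---|
| Lipschitz | $\tilde\Theta(r)$ | Theorem 1 |
| Lipschitz, energy benchmark | $\tilde\Theta(r^{2/3})$ | Theorem 2 |
| Arbitrary | $\tilde\Theta\big(\sqrt r\,e^{-\Theta(\sqrt{\ln(1+N/p)/h})}+h/T\big)$ | Theorem 3 |

Theorem 3 is the central result. It describes how the value of experience grows with $N$, and both its algorithm and its lower bound appear to be new. Theorem 4 shows that the obstruction already occurs in the bilinear model of [1]: a shared representation of rank two can be essentially useless.

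## 2 Problem statement

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_\infty=\sup_z\|g(z)\|$ for a function $g$. The environment index $i$ is dropped when possible, and unmarked sums run over all $NT$ steps. The notation $O(\cdot)$ hides the constants in our assumptions. A tilde also hides powers of $\ln(NT)$. The letter $C$ denotes constants that may change from line to line.

In environment $i$, the state starts at $x_1=0$ and follows
$$x_{t+1}=f_0(z_t)+\phi(z_t)c^{(i)}+w_t,\qquad z_t=(x_t,u_t),\quad 1\le t\le T. \tag{1}$$
The map $f_0$ and the stage cost $\ell(z)$ are known and arbitrary. The disturbance lies in a known compact convex set $\mathcal W$, whose elements have norm at most $W$.

The vector $c^{(i)}$ lies in the unit ball $\mathcal C$ of a norm $|\cdot|$ on $\mathbb R^h$. The representation $\phi$ lies in a known class $\Phi$. Features are bounded, as in the quantitative bounds of [1], and we scale them so that $\|\phi(z)c\|\le|c|$.

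We fix a finite set $\Phi_0\subseteq\Phi$ with $\ln|\Phi_0|\le p$. We require that every $\phi\in\Phi$ has some $\phi'\in\Phi_0$ with $\|\phi c-\phi'c\|_\infty\le1/T$ for all $c\in\mathcal C$. For a network with $P$ bounded weights that is $K$-Lipschitz in those weights, $p=O(P\ln(KT))$. We assume $T\ge16$, $h\le T$ and $1\le p\le NT$, and put
$$D=p+Nh\ln(3T),\qquad r=\frac hT+\frac p{NT},\qquad \zeta=\sqrt{\frac{\ln(1+N/p)}{h}} .$$

**Interaction protocol.**

1. The adversary fixes $\phi$.
2. At the start of environment $i$ it chooses $c^{(i)}$, which is never revealed.
3. At each step the controller sees $x_t$ and chooses $u_t$. The adversary then chooses $w_t$.

Let $\mathcal G$ be the convex hull of $\{\phi c:\phi\in\Phi,\ c\in\mathcal C\}$. We call its elements *models*. Given a feedback $\kappa_g$ for the model $g$, its nominal closed loop is
$$M_g(x)=f_0(x,\kappa_g(x))+g(x,\kappa_g(x)).$$
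We assume that the control problem has been solved for each known model.

**Assumption 1 (Robust design).** There are known feedbacks $\kappa_g$, storage functions $V_g\ge0$, a set $X\ni0$, and constants $\lambda,\Gamma,L,\tau$ such that the following hold.

(a) For $g,g'\in\mathcal G$, $x\in X$ and $w\in\mathcal W$, put $z=(x,\kappa_g(x))$ and $v=g'(z)-g(z)+w$. Then
$$\ell(z)+V_g(M_g(x)+v)-V_g(x)\le\lambda+\Gamma\operatorname{dist}(v,\mathcal W). \tag{2}$$

(b) We have $V_g\le L$ on $X$. The state stays in $X$ whenever these feedbacks are applied and $g$ changes only between blocks of $\tau$ steps.

**Definition 1 (Excess cost).** The excess cost is $\mathcal R=\sum(\ell(z_t)-\lambda)$.

The omniscient controller, which uses the true model, has $\mathcal R\le NL$. The metric of [1] is the average control error $\mathsf{ACE}=\frac1{NT}\sum\|x_t\|$. It is a special case.

**Lemma 1.** Let $\mathcal W$ be the ball of radius $W$. Suppose every $M_g$ is exponentially input-to-state stable (e-ISS) with common constants $\beta,\gamma$ and $\rho<1$. That is, $x_{k+1}=M_g(x_k)+v_k$ implies
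$$\|x_t\|\le\beta\rho^{t-1}\|x_1\|+\gamma\sum_{k<t}\rho^{t-1-k}\|v_k\|. \tag{3}$$
Then Assumption 1 holds with $\ell=\|x\|$, $\lambda=\gamma W/(1-\rho)$ and $X$ a ball. Hence
$$\mathsf{ACE}=\frac{\gamma W}{1-\rho}+\frac{\mathcal R}{NT}.$$

All proofs are in the Appendix.

**Generality.** The fully actuated and matched systems of [1] are those for which $M_g$ does not depend on $g$. Lemma 1 needs no rank or matching condition, and no continuity of $\kappa_g$ in $g$.

**Remark on mixtures.** Some assumption about mixtures is needed, even when $\phi$ is known. Consider the scalar system
$$x^+=\frac{\langle u,c\rangle}{\max(1,\|u\|)}+w,\qquad |w|\le\tfrac13,\qquad \ell=(\tfrac23-x)_+ .$$
Each Euclidean unit vector $c$ satisfies (2) with $\kappa=c$, $V=\ell$ and $\lambda=0$. Now draw $c$ uniformly from the sphere. For a fixed input, the first term exceeds $1/3$ in absolute value with probability at most $2e^{-h/18}$. The disturbance can therefore hold $x=0$ for $\Omega(\min\{T,e^{h/18}\})$ steps with probability at least $1/2$. This is the familiar obstruction from misspecified bandits [2].

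## 3 Meta-adaptive control with lazy model updates

**Policy class.** The controller holds one model $g\in\mathcal G$ and applies $\kappa_g$. After each step it computes $y_t=x_{t+1}-f_0(z_t)$. The error of a model is
$$\operatorname{err}_t(g)=\operatorname{dist}(y_t-g(z_t),\mathcal W).$$
This function of $g$ is convex and 1-Lipschitz. It vanishes at the true model and is at most 2 on $\mathcal G$.

> **Algorithm 1.** Input: an adapter and a threshold $\varepsilon\ge0$.
>
> At the start of each environment, obtain a model $g$ from the adapter. For each block of $\tau$ steps (the last may be shorter):
>
> 1. Apply $u_t=\kappa_g(x_t)$ throughout the block.
> 2. If $\operatorname{err}_t(g)>\varepsilon$ at some step of the block, give the block to the adapter and obtain a new model. We call this an *update*.

Let $g_t$ be the model in use at step $t$. Summing (2) gives
$$\mathcal R\le NL+\Gamma\sum\operatorname{err}_t(g_t)+\sum_{\text{updates }g\to g'}\ \sup_X\,(V_{g'}-V_g)_+ . \tag{4}$$
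In particular, if there are $S$ updates in total, then
$$\mathcal R\le NL+\Gamma\varepsilon NT+(L+2\Gamma\tau)S. \tag{5}$$

**Averaging adapter.** Let $\mathcal C_0$ be a $1/T$-net of $\mathcal C$ with at most $(3T)^h$ points. An *expert* is an element $(\phi,c_1,\dots,c_N)$ of $\Phi_0\times\mathcal C_0^N$. It proposes the model $\phi c_i$ in environment $i$. There are at most $e^D$ experts. An update deletes those whose error exceeds $2/T$ somewhere in the block. The adapter returns the average proposal of the remaining experts.

**Focusing adapter.** This adapter has a parameter $B\ge1$ and keeps a list of surviving representations, initially $\Phi_0$. For each survivor $\phi$ it maintains:

- the convex set $K^\phi$ of vectors $c\in\mathcal C$ with $\operatorname{err}_t(\phi c)\le1/T$ on all blocks received in the current environment;
- an estimate $\hat c^\phi$, chosen by the inner rule of Lemma 2 below;
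- a weight $\omega_\phi$, reset to 1 in each environment.

At an update, let $d_\phi$ be the distance moved by $\hat c^\phi$, with $d_\phi=2$ if $K^\phi$ has become empty. Set
$$\omega_\phi\leftarrow(1+Bd_\phi)\,\omega_\phi .$$
Then permanently delete every $\phi$ with $K^\phi=\emptyset$. The returned model is the weighted average of the models $\phi\hat c^\phi$.

This rule favors representations whose estimates have needed correction. A wrong representation can explain a few errors by changing its coefficients, and it starts afresh in the next environment. Lasting progress comes only from eliminating it. The rule keeps testing it until it either works or is eliminated.

**Lemma 2 (Inner rule).** Given nonempty compact convex sets $\mathcal C=K_0\supseteq K_1\supseteq\cdots$ online, one can choose $\hat c_j\in\mathcal C$ within $1/T$ of $K_j$ so that
$$\ln(1+2B)+\sum_j\ln\big(1+B|\hat c_{j+1}-\hat c_j|\big)\le A,$$
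where $A=C\,h\ln(2B)\ln(4Bh\ln(3T))$ and $C$ is absolute.

## 4 Main theoretical results

All upper bounds hold for deterministic controllers and every admissible sequence of environments and disturbances. All lower bounds hold in expectation for every randomized controller, on systems for which the constants in the assumptions are absolute.

### 4.1 Lipschitz case

**Example 1.** Consider the strict-feedback system
$$x_1^+=x_2+g_1(x_1)+w_1,\qquad x_2^+=u+g_2(x)+w_2,$$
where subscripts denote components. Suppose the candidates for $g_1$ vanish at zero and have a common Lipschitz constant, as spectrally normalized networks do. Mixtures inherit both properties. The uncertainty $g_1$ is unmatched. The feedback
$$\kappa_g(x)=-g_2(x)-g_1\big(x_2+g_1(x_1)\big)$$
gives a Lipschitz closed loop that reaches zero in two steps. Thus $M_g$ is e-ISS with common constants, and it is Lipschitz in $g$.

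**Theorem 1 (Lipschitz designs).** Run Algorithm 1 with the averaging adapter and $\varepsilon=0$.

(a) If Assumption 1 holds and $|V_g-V_{g'}|\le L\|g-g'\|_\infty$ on $X$, then $\mathcal R=O(D)$.

(b) In the setting of Lemma 1, if $\|M_g-M_{g'}\|\le L\|g-g'\|_\infty$ on $X$, then
$$\mathsf{ACE}\le\frac{\gamma W}{1-\rho}+O\Big(\frac{h\ln T}{T}+\frac p{NT}\Big).$$

There are problems satisfying (a) on which every controller has worst-case excess cost $\Omega(Nh+p)$.

Part (b) covers deep representations and unmatched uncertainty. For comparison, the general bound in [1] has excess $O(T^{-1/2}+N^{-1/2})$ for fixed $W>0$. It requires matched uncertainty, and it requires observed environments in the bilinear case.

#### 4.1.1 Comparison with the realized disturbance energy

A benchmark based on $\mathcal W$ is conservative if the disturbance is usually small. An $H_\infty$ design replaces the right side of (2) by $\lambda+\Gamma\|v\|^2$. The corresponding excess cost is
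$$\mathcal R_2=\sum\big(\ell(z_t)-\lambda-\Gamma\|w_t\|^2\big).$$

**Theorem 2 (Energy benchmark).** Suppose this version of Assumption 1 holds, and $V_g$ is Lipschitz in $g$ as in Theorem 1(a). Then some controller achieves
$$\mathcal R_2=O\big(D+D^{2/3}(NT)^{1/3}\big).$$
There are such problems on which every controller has worst-case $\mathcal R_2=\Omega(NT\,r^{2/3})$. If $V_g$ does not depend on $g$, then $\mathcal R_2=O(D)$ is achievable.

For this benchmark, the matching condition separates logarithmic from polynomial regret, already in a single environment.

### 4.2 General case

A robust design need not vary continuously with the model. It may have to select among operating modes, with a fixed charge for each reconfiguration. We now use Assumption 1 alone.

**Theorem 3 (The minimax learning curve).** There are absolute constants $0<C_1<C_2$ with the following properties.

(a) Under Assumption 1, Algorithm 1 with a suitable adapter and threshold achieves
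$$\frac{\mathcal R}{NT}\le\tilde O\Big(\sqrt r\,e^{-C_1\zeta}+\frac hT\Big).$$

(b) If $h\ge2$ and $p\ge16\ln(NT)$, there is a problem satisfying Assumption 1 on which every controller has, in the worst case,
$$\frac{\mathbb E\mathcal R}{NT}\ge\tilde\Omega\Big(\sqrt r\,e^{-C_2\zeta}+\frac hT\Big).$$

(c) If $\phi$ is known, or if $N\ge p\exp(Ch\ln^2T)$, then $\mathcal R=O(Nh\ln^2T)$ is achievable.

By Lemma 1, part (a) extends the convergence guarantee of [1] to every system whose models are uniformly e-ISS stabilizable.

To read the curve, fix $h$. Once $N$ reaches about $p/h$, the excess cost per environment is about $\sqrt{hT}$. After that it decreases more slowly than any power of $N$. It remains $\tilde\Omega(T^{1/4})$ as long as $N\le p\exp(h\ln^2T/C)$. It reaches the known-representation level by $N=p\exp(Ch\ln^2T)$. In the Lipschitz case that level is reached after about $p/h$ environments.

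**Proof sketch.** Each update of the focusing adapter multiplies the total weight by at least $1+B\varepsilon/2$, before deletions. No weight exceeds $e^A$, and $A$ is roughly $h\ln^2B$. These facts give
$$S\ln(1+B\varepsilon/2)\le NA+e^Ap .$$
We take $B$ as large as the condition $e^Ap\lesssim N$ allows.

For the lower bound, representations are leaves of a tree. Each node on the path to a leaf carries one digit of the coefficients. The adversary refutes a proposed model by revealing a digit that applies only to representations below one node. This reveals nothing about the true leaf. With $s$ digits per coefficient and branching $4^s$, the adversary loses only a factor $4^s$ in cost. The tree is large enough to last about $4^{hs^2}$ environments.

### 4.3 Bilinear case

The bilinear model of [1] is $\phi(z)=Y(z)\Theta$, where $Y$ is known and $\Theta\in\mathbb R^{\bar p\times h}$. Fix a norm $|\cdot|'$ on $\mathbb R^{\bar p}$ with $\|Y(z)\theta\|\le|\theta|'$. Let $\Theta$ range over all matrices with $|\Theta c|'\le|c|$ for every $c$.

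For Lipschitz designs, Theorem 1 gives $\mathcal R=\tilde O(h(N+\bar p))$. For general designs, one can ignore the sharing and treat $Y$ as a known representation. Theorem 3(c) then gives $\mathcal R=\tilde O(N\bar p)$. Over long horizons this is optimal up to logarithms.

**Theorem 4 (No transfer at rank two).** Let $h=2$, $\bar p\ge2$ and $T\ge\exp(C\ln^2(N\bar p))$. There is a bilinear problem satisfying Assumption 1 on which every controller has worst-case excess cost
$$\Omega\big(N\bar p/\ln^2(N\bar p)\big).$$

## 5 Related work

**Meta-learning and representation learning.** The problem comes from [1]. Multi-task regret has also been studied for linear dynamics [3, 4] and for sequential linear bandits without task diversity [5, 6]. Alquier et al. [7] aggregate representations by exponential weights in lifelong prediction. Our averaging adapter and the controller of Theorem 2 use the same kind of aggregation. Prediction has no charge for changing models, so the curve in Theorem 3 does not arise there.

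**Adaptive control and online control.** Boffi et al. [8] bound regret for matched uncertainty. Kakade et al. [9] allow general dynamics with known features and Gaussian noise. Backstepping [10] and parameter-dependent Lyapunov functions [11] give asymptotic guarantees for unmatched uncertainty. Storage functions and dwell times are classical [12, 13].

The closest approach is that of Ho et al. [14]. They combine a robust design with the online selection of consistent models, and our reduction (4) follows this idea. Their polynomial bounds use convex consistent sets in a single environment, while their general bound involves a packing number. By using mixtures, Theorem 1 depends on the logarithm of a covering number.

**Online learning with movement costs.** The logarithmic movement of a uniform distribution on a shrinking set is standard in metrical task systems [15]. Lemma 2 combines it with centroid cuts [16, 17] and the volume of an enlarged set [18]. Simchowitz [19] identified the exponent $1/3$ in the tradeoff between regret and movement for exp-concave losses. Theorem 2 shows that this tradeoff is the minimax rate of a control problem. Our tree construction is related in spirit to lower bounds for equivalence queries [20].

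## 6 Concluding remarks

A shared representation can be exploited for general under-actuated systems and costs. How quickly it helps depends on how the robust design varies with the model.

The results have limits. The algorithms enumerate nets and take exponential time, unlike those of [1]. The benchmark is a level certified for all models, as in [1], and is not each environment's own optimum. The lower bounds use general costs and high-dimensional states, so we do not claim they are tight for $\mathsf{ACE}$ itself. Finally, the constants $C_1$ and $C_2$ in Theorem 3 do not match.

## A Appendix

### A.1 Proof of Lemma 1

Put $\Gamma=\gamma/(1-\rho)$ and
$$V_g(x)=\sup\Big\{\sum_{k=1}^t\|x_k\|-\Gamma\sum_{k<t}\|v_k\|\ :\ t\ge1,\ x_1=x,\ x_{k+1}=M_g(x_k)+v_k\Big\}.$$
Summing (3) shows that $0\le V_g(x)\le\beta\|x\|/(1-\rho)$. Prepending one step to a trajectory gives
$$\|x\|+V_g(M_g(x)+v)-V_g(x)\le\Gamma\|v\|\le\Gamma W+\Gamma\operatorname{dist}(v,\mathcal W).$$
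This is (2).

Choose $\tau$ with $\beta\rho^\tau\le1/2$. Within a block, the true system is $M_g$ with a perturbation of norm at most $W+2$. By (3) and induction, every block starts with $\|x\|\le2\Gamma(W+2)$. Hence the state stays in the ball $X$ of radius $(2\beta+1)\Gamma(W+2)$. The functions $V_g$ are uniformly bounded on this ball. ∎

### A.2 Proof of Lemma 2

We use two facts.

- If a finite set of diameter at most $\Delta$ shrinks from $k$ to $k'\ge1$ elements, its average moves by at most $\Delta(1-k'/k)\le\Delta\ln(k/k')$.
- A convex subset of a convex body that misses the centroid has at most a fraction $1-1/e$ of its volume [16].

Let $\delta=1/(2Bh\ln(3T))$. The rule works in phases. When a phase begins with current set $K$, let $o$ be the centroid of $K+\delta\mathcal C$. Take a $1/T$-net of $\mathcal C\cap(o+\delta\mathcal C)$ consisting of at most $(3T)^h$ points of that set. The phase lasts while $o\in K_j+\delta\mathcal C$. During the phase, $\hat c_j$ is the average of the net points within $1/T$ of $K_j$.

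Such points exist because $K_j$ meets $o+\delta\mathcal C$. By convexity, their average lies in $\mathcal C$ and within $1/T$ of $K_j$. By the first fact, the total movement within a phase is at most $2\delta h\ln(3T)=1/B$. These moves contribute at most 1 to the sum in the lemma. Each change of phase contributes at most $\ln(1+2B)$.

By the second fact, each completed phase multiplies $\operatorname{vol}(K_j+\delta\mathcal C)$ by at most $1-1/e$. This volume lies between $\delta^h\operatorname{vol}\mathcal C$ and $2^h\operatorname{vol}\mathcal C$. There are therefore at most $1+3h\ln(2/\delta)$ phases. Multiplying by $1+\ln(1+2B)$ gives the claim. ∎

### A.3 Upper bounds in Theorem 1

Some expert is within $2/T$ of the true model in every environment, so it is never deleted. The first fact in A.2 gives
$$\sum_{\text{updates }g\to g'}\|g'-g\|_\infty\le2D. \tag{6}$$
By convexity, $g'$ has error at most $2/T$ on the block that caused the update. On that block,
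$$\operatorname{err}_t(g)\le2/T+\|g'-g\|_\infty. \tag{7}$$
Both inequalities hold for every threshold $\varepsilon$.

With $\varepsilon=0$, all other blocks have zero error. Thus $\sum\operatorname{err}_t(g_t)\le2N+2\tau D$. Part (a) follows from (4) and (6).

For part (b), fix $t$ and view the preceding trajectory as a perturbed trajectory of $M_{g_t}$. By (3),
$$\|x_t\|\le\gamma\sum_{s<t}\rho^{t-1-s}\big(W+\operatorname{err}_s(g_s)+L\|g_s-g_t\|_\infty\big).$$
A given update lies between at most $j$ pairs $(s,t)$ with $t-s=j$. Summing over all steps and using (6) gives
$$\sum\|x_t\|\le\frac{\gamma}{1-\rho}\,(WNT+2N+2\tau D)+\frac{2\gamma LD}{(1-\rho)^2}. \qquad ∎$$

### A.4 Upper bounds in Theorem 2

Keep a distribution $\pi$ on the same experts, initially uniform. In each block use the mean proposal $\bar g$. Let
$$Q(g)=\sum_{t\in\text{block}}\|y_t-g(z_t)\|^2 .$$
After every block, update to $\pi'\propto\pi e^{-\eta Q}$. Here $\eta\le1/(8\tau R^2)$ and $R=W+2$.

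Put $U=\sum_{t\in\text{block}}\mathbb E_\pi\|g(z_t)-\bar g(z_t)\|^2$. All residuals have norm at most $R$, so
$$Q(\bar g)=\mathbb E_\pi Q-U,\qquad \operatorname{Var}_\pi Q\le\mathbb E_\pi\big(Q(g)-Q(\bar g)\big)^2\le4R^2\tau U.$$
The variable $Z=\eta(Q-\mathbb E_\pi Q)$ has mean zero and $|Z|\le1$. Hence $1\le\mathbb Ee^{-Z}\le1+\mathbb EZ^2$. It follows that
$$Q(\bar g)\le-\frac1\eta\ln\mathbb E_\pi e^{-\eta Q}-\frac U2 .$$
The new mean $\bar g'$ satisfies
$$\|\bar g'-\bar g\|_\infty\le\|\pi'-\pi\|_1\le\sqrt{\operatorname{Var}e^{-Z}}\le2eR\eta\sqrt{\tau U}.$$

The terms $-\eta^{-1}\ln\mathbb E_\pi e^{-\eta Q}$ telescope. Their sum is at most $D/\eta$ plus the total loss of any expert. The expert approximating the truth has loss at most $\sum\|w_t\|^2+4RN$. Summing the storage inequality therefore gives
$$\mathcal R_2\le O(N)+\frac{\Gamma D}\eta+\sum_{\text{blocks}}\Big(2eLR\eta\sqrt{\tau U}-\frac{\Gamma U}2\Big)=O\Big(\frac D\eta+\eta^2NT\Big).$$
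Take $\eta$ proportional to $\min\{1,(D/(NT))^{1/3}\}$. If $V_g$ does not depend on $g$, the square-root term is absent, and a constant $\eta$ gives $O(D)$. ∎

### A.5 Proof of Theorem 3(a) and (c)

**Lemma 3.** For $\varepsilon\ge4/T$, the focusing adapter satisfies
$$S\ln(1+B\varepsilon/2)\le NA+e^A\ln|\Phi_0|.$$

*Proof.* The element of $\Phi_0$ approximating the true representation is never deleted. By Lemma 2, every weight lies in $[1,e^A]$, including at the moment of deletion.

Consider an update, and a step $t$ of its block with $\operatorname{err}_t(g)>\varepsilon$. If $\phi$ survives, its new estimate has error at most $2/T$ at that step. Its old estimate therefore has error at most $2/T+d_\phi$. The same bound holds if $\phi$ is deleted, since then $d_\phi=2$.

By convexity, the weighted average of $d_\phi$ is at least $\varepsilon-2/T\ge\varepsilon/2$. Thus reweighting multiplies the total weight by at least $1+B\varepsilon/2$.

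Suppose deletion then reduces the number of survivors from $k$ to $k'$. It divides the total weight by at most
$$1+e^A\,\frac{k-k'}{k'}\le\Big(\frac k{k'}\Big)^{e^A}.$$

Let environment $i$ have $S_i$ updates, begin with $k_i$ survivors, and end with $k_{i+1}$. Its total weight starts at $k_i$ and ends at no more than $e^Ak_i$. Hence
$$S_i\ln(1+B\varepsilon/2)\le A+e^A\ln(k_i/k_{i+1}).$$
Sum over $i$. ∎

For $B\le T$, take $\varepsilon=4/\sqrt{BT}$. Then $\ln(1+B\varepsilon/2)\ge\sqrt{B/T}$, and (5) gives
$$\mathcal R=O\Big(\big(NA+e^A\ln|\Phi_0|\big)\sqrt{T/B}\Big). \tag{8}$$
With $B=T$ we have $A=O(h\ln^2T)$. This proves (c).

For (a), let $B_0=e^{2C_1\zeta}$, where $C_1\le1/2$ is a small absolute constant.

*Case $B_0\le h\ln(3T)$.* Here $B_0$ is at most polylogarithmic in $NT$. Indeed, either $h\le\ln(1+N)$ or $\zeta\le1$. Use the averaging adapter with $\varepsilon=4\sqrt{D/(NT)}\ge4/T$. By (6) and (7), $S\le4D/\varepsilon$. Then (5) gives $\mathcal R=O(\sqrt{DNT})$, which suffices.

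*Case $B_0>h\ln(3T)$.* Then $\zeta>1$, so $N\ge p$. Use the focusing adapter with $B=\min\{B_0,T\}$. For small enough $C_1$,
$$A\le Ch\ln^2B_0\le\ln(1+N/p).$$
Thus $e^Ap\le2N$. Now (8) gives
$$\frac{\mathcal R}{NT}=\tilde O\big((BT)^{-1/2}\big)=\tilde O\big(T^{-1/2}e^{-C_1\zeta}+1/T\big). \qquad ∎$$

### A.6 A test system, and the lower bounds in Theorems 1 and 2

All lower bounds use the following system, with state $x=(a,b,\xi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$:
$$a^+=a+u,\qquad b^+=w^b,\qquad \xi^+=\frac{\langle b,\theta-a\rangle}{\max(1,\|b\|_1)}+w^\xi,\qquad\theta=\Theta c. \tag{9}$$
The disturbances satisfy $\|w^b\|_1\le1$ and $|w^\xi|\le1$. We take $\mathcal C=[-1,1]^h$ and require each row of $\Theta$ to have $\ell_1$ norm at most 1. Models correspond to vectors $\theta\in[-1,1]^d$, and their distance is the $\ell_\infty$ distance.

The cost is $\ell=\chi_1(\xi)+\chi_2(u)$, chosen as follows.

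| Used for | $\chi_1(\xi)$ | $\chi_2(u)$ |
|---|---|---|
| Theorem 1 | $(\lvert\xi\rvert-1)_+$ | $\lVert u\rVert_\infty$ |
| Theorem 2 | $\xi^2$ | $\lVert u\rVert_\infty$ |
| Theorems 3 and 4 | $(\lvert\xi\rvert-1)_+$ | $\mathbf 1\{u\ne0\}$ |

**Verification of the assumptions.** Let $\kappa_\theta(x)=\theta-a$ and
$$V_\theta(x)=\chi_1(\xi)+\chi_2(\theta-a)+8\|\theta-a\|_\infty .$$
The set $X=\{\|a\|_\infty\le1,\ \|b\|_1\le1,\ |\xi|\le3\}$ is invariant under these feedbacks. The left side of (2) equals
$$\chi_1\big(\langle b,\theta-a\rangle+v^\xi\big)-8\|\theta-a\|_\infty .$$
Since $|v^\xi|\le3$ and $\|\theta-a\|_\infty\le2$, this is at most $\chi_1(v^\xi)$. So the required assumptions hold with $\lambda=0$, $\Gamma=\tau=1$ and $L=27$.

**Rounds.** We divide environments into *rounds* of $T'$ consecutive steps. Steps $2,\dots,T'-1$ of a round are *active*. At an active step, the adversary has chosen $b$ after seeing $a$, and the resulting $\xi^+$ is charged within the round. Unless stated otherwise, $b=0$ and $w^\xi=0$.

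For this subsection, use $k=\min\{\max(h,\lfloor p/N\rfloor),\lfloor T/8\rfloor\}$ rounds per environment, each of length $T'=\lfloor T/k\rfloor\ge8$. Note that $k$ has order $h+p/N$.

Each round can be given its own unknown sign $\theta_j$. If $k\le h$, take $\Theta=I_h$ and use the coordinates of $c^{(i)}$. Otherwise fix $c^{(i)}=(1,0,\dots,0)$, and let $\Theta$ have $Nk$ rows of the form $\pm(1,0,\dots,0)$. This class has $2^{Nk}\le e^p$ elements. Write $\mathbf e_j$ for the $j$th coordinate vector.

**Lower bound in Theorem 1.** Draw the signs independently and uniformly. At one active step of each round, use $b=\mathbf e_j$ and $w^\xi=\theta_j$. Since $a_j$ is independent of $\theta_j$, the expected cost is at least $\mathbb E|2\theta_j-a_j|-1\ge1$. Thus
$$\mathbb E\mathcal R\ge Nk=\Omega(Nh+p). \tag{10}$$
This argument applies to either choice of $\chi_2$. ∎

**Lower bound in Theorem 2.** Let $m\ge1$ be the largest integer with $6m^3\le T'-2$, and put $s=1/(6m)$. Form $m^2$ segments of $6m$ active steps. Draw an independent uniform sign $\sigma$ for each segment in advance. Let $\theta_j$ be the sign of their sum, with ties resolved as $+1$.

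In a segment with sign $\sigma$, use $b=s\mathbf e_j$ and $w^\xi=\sigma/2-s\theta_j$. Then $\xi^+=\sigma/2-sa_j$ reveals only $\sigma$. Each step contributes
$$(\xi^+)^2-(w^\xi)^2-s^2\ge s\sigma(\theta_j-a_j)-2s^2,$$
where the subtracted $s^2$ on the left is the energy of $w^b$.

Let $a_j^0$ be the first value of $a_j$ in the segment. The sum of $s\sigma a_j$ over the segment is at most $\sigma a_j^0$ plus the actuation cost of the segment. Moreover, $a_j^0$ is independent of $\sigma$. We may assume it is integrable, since otherwise the expected actuation cost is infinite. By Khintchine's inequality, the round contributes in expectation at least
$$\mathbb E\Big|\sum\sigma\Big|-12m^3s^2\ge\frac m{\sqrt2}-\frac m3\ge\frac m3 .$$
The total is $\Omega(Nk(T/k)^{1/3})=\Omega(NT\,r^{2/3})$. ∎

### A.7 An adversary on a tree

Fix a rooted tree with all leaves at depth $H+1$. Associate a matrix $\Theta_\psi$ with each leaf $\psi$, and a vector $c(\sigma)$ with each string $\sigma\in\{\pm1\}^H$.

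The true leaf $\psi^*$ is uniform and is kept for $R$ rounds. For each round, every node of depth $1,\dots,H$ receives a fresh uniform sign, drawn in advance. The true string for that round is read along the path to $\psi^*$.

During a round the adversary keeps a set of *open* nodes, initially just the root. The *frontier* consists of the children of open nodes that are not themselves open. A pair $(\psi,\sigma)$ is a *candidate* if $\psi$ is not open and $\sigma$ agrees with the signs of the open nodes on its path. Every candidate passes through exactly one frontier node. Let $P$ be the convex hull of the vectors $\Theta_\psi c(\sigma)$ over all candidates.

We will verify the following property, with an even integer $\nu=2m$.

> **(★)** Suppose fewer than $\nu$ non-root nodes are open and $\operatorname{dist}_\infty(a,P)<\varepsilon$. Using only $a$, the open nodes and their signs, one can select a frontier node whose opening makes $\operatorname{dist}_\infty(a,P)\ge\varepsilon$ with probability at least $1/2$.

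**Lemma 4.** If (★) holds and the tree has at least $4\nu R$ leaves, then each of the $R$ rounds has expected cost at least $\frac14\min\{m,\varepsilon(T'-2)\}$.

*Proof.* First define an ideal interaction that does not refer to $\psi^*$. For each new value of $a$ at an active step, open nodes as in (★) until $\operatorname{dist}_\infty(a,P)\ge\varepsilon$. Give up for the round if this would take the round's total above $\nu$ openings.

Otherwise, separation gives a vector $b$ with $\|b\|_1\le1$ and
$$o:=\min_{\theta\in P}\langle b,\theta\rangle\ge\langle b,a\rangle+\varepsilon .$$
Until $a$ changes, present this $b$ and produce $\xi^+=o+1-\langle b,a\rangle$. Each such step costs at least $\varepsilon$.

Each opening succeeds with conditional probability at least $1/2$. The probability of giving up on one of the first $m$ values of $a$ is therefore at most
$$\Pr\{\mathrm{Bin}(2m,\tfrac12)<m\}\le\tfrac12 .$$
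If this does not happen, the controller either uses at least $m$ nonzero inputs or pays $\varepsilon$ for every active step.

The ideal interaction is independent of $\psi^*$ and opens at most $\nu R$ leaves in total. It opens $\psi^*$ with probability at most $1/4$. Until then, the true vector $\theta$ belongs to $P$, so $-1\le o\le\langle b,\theta\rangle\le1$. The disturbance
$$w^\xi=o+1-\langle b,\theta\rangle\in[-1,1]$$
then realizes the ideal interaction in (9). The actual adversary follows it until $\psi^*$ is opened, and stays idle for the rest of these rounds.

Each round thus costs at least $\min\{m,\varepsilon(T'-2)\}$ with probability at least $1/4$. All costs are nonnegative, which proves the claim. ∎

### A.8 Proof of Theorem 3(b)

**One tree.** Fix integers $h_1\ge0$ and $s\ge1$. Put $q=4^s$ and $H=h_1s$, and suppose $T'\ge q^2$. Set
$$m=\lfloor\sqrt{T'}/q\rfloor,\qquad\nu=2m,\qquad\varepsilon=\frac1{16\nu q^2}.$$
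Give the root $\nu q$ children and every other internal node $q$ children. There are $\nu q^{H+1}$ leaves, which is enough for $R=q^H=4^{h_1s^2}$ rounds.

Define $c(\sigma)\in[-1,1]^{h_1+1}$ by
$$c_0=1,\qquad c_l=\sum_{j=1}^s\sigma_{(l-1)s+j}\,4^{-j}\quad(1\le l\le h_1).$$
The vector $\Theta_\psi c$ has two coordinates $(\alpha_v,\beta_v)$ for each non-root node $v$. They vanish unless $v$ is on the path to $\psi$. On that path they equal $(c_0,c_l)$ at depth $(l-1)s+j$, and $(c_0,0)$ at the leaf. This map is linear in $c$, and its rows have $\ell_1$ norm at most 1.

To check (★), take a point of $P$ within $\varepsilon$ of $a$. Its coordinates $\alpha_v$ sum to 1 over the frontier, which has at most $2\nu q$ nodes. Select a frontier node $v$ with $\alpha_v\ge1/(2\nu q)$. Every point within $\varepsilon$ of $a$ then has $\alpha_v\ge1/(4\nu q)$.

If $v$ is a leaf, opening it forces $\alpha_v=0$ on $P$, so the opening succeeds.

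Otherwise $v$ carries digit $j$ of some $c_l$. Its open ancestors determine the sum $\mu$ of the earlier terms of $c_l$, and $|\mu|\le1/3$. If the sign of $v$ is $\pm$, every candidate through $v$ satisfies
$$\pm(c_l-\mu)\ge\tfrac23\,4^{-j}\ge\frac1{2q}.$$
Suppose both signs fail. Then the two resulting hulls contain points within $\varepsilon$ of $a$ with
$$\pm(\beta_v^\pm-\mu\alpha_v^\pm)\ge\frac{\alpha_v^\pm}{2q}\ge2\varepsilon .$$
The two values of $\beta_v-\mu\alpha_v$ differ by at least $4\varepsilon$. But the points are within $2\varepsilon$ of each other, so the difference is at most $8\varepsilon/3$. This contradiction proves (★).

By Lemma 4, one tree supports
$$4^{h_1s^2}\text{ rounds, each of expected cost }\Omega\big(\sqrt{T'}/4^s\big). \tag{11}$$
The logarithm of its number of leaves is at most $\ln T+(h_1s^2+s)\ln4$.

**Several trees.** Let $\Lambda=\ln(NT)$ and $J=\lfloor p/(16\Lambda)\rfloor\ge1$. Use $k$ rounds per environment, of length $T'=\lfloor T/k\rfloor$. The rounds share the coefficient $c_0=1$, and each has $h_1$ coefficients of its own. This requires $1+kh_1\le h$.

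Draw $J$ independent true leaves. Assign the $Nk$ rounds to them in consecutive groups of at most $4^{h_1s^2}$. Form $\Theta$ by stacking one block of rows for each of these $J$ leaves and each of the $k$ groups of coefficients.

During a round, $b$ is supported on that round's block. Earlier observations are therefore independent of a new leaf and its signs, and (11) applies to each group conditionally on the past. In both choices below, $h_1s^2\le3\Lambda$ and $s\le3\Lambda$. Thus $\ln|\Phi|\le16J\Lambda\le p$.

**The term involving $h$.** Take
$$h_1=\min\{h-1,\lceil\Lambda\rceil\},\qquad k=\lfloor(h-1)/h_1\rfloor=\tilde\Omega(h).$$
Let $s\ge1$ be the least integer with $J\,4^{h_1s^2}\ge Nk$. If $s=1$, then $h_1s^2\le\lceil\Lambda\rceil$. If $s\ge2$, minimality gives $h_1s^2\le4\log_4(NT)\le3\Lambda$.

If $h_1=\lceil\Lambda\rceil$, then $s=1$. Otherwise $k=1$ and $h_1\ge h/2$, so
$$s\le1+\sqrt{\frac{2\big(\ln(1+N/p)+\ln(32\Lambda)\big)}h}.$$
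In either case $4^s=\tilde O(e^{C_2\zeta})$. When $T'\ge16^s$, (11) gives
$$\mathbb E\mathcal R=\Omega\big(N\sqrt{kT}/4^s\big)=\tilde\Omega\big(N\sqrt{hT}\,e^{-C_2\zeta}\big). \tag{12}$$
When $T'<16^s$, we have $N\sqrt{kT}/4^s=O(Nh)$. The instance behind (10) then supplies the same lower bound.

**The term involving $p$.** If $J<N$, then $p=\tilde O(N)$, and (12) already covers this term. If $J\ge N$, take $h_1=0$, $s=1$ and $k=\lfloor J/N\rfloor$. Since $p\le NT$, we have $T'\ge16$. Now (11) gives
$$\mathbb E\mathcal R=\Omega(N\sqrt{kT})=\tilde\Omega(\sqrt{pNT}).$$

Finally, (10) gives $\Omega(Nh)$. Choose the problem with the largest of these three bounds and divide by $NT$. ∎

### A.9 Proof of Theorem 4

We compress the tree construction with the following standard fact [21, Theorems 6.13 and 9.2]. There are absolute constants $\varrho<1$ and $C$ such that, for $1\le k\le M$, some matrix $G$ with entries $\pm1$, $M$ columns and $O(k\ln(2M))$ rows satisfies
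$$\|y_I\|_1\le\varrho\|y_{I^c}\|_1+C\sqrt k\,\|Gy\|_\infty\qquad\text{for all }y\in\mathbb R^M,\ |I|\le k. \tag{13}$$

Let $H=\lceil\log_4(N\bar p)\rceil$. Take the complete 4-ary tree of depth $H+1$, and let
$$c(\sigma)=(c_0,c_1)=\Big(1,\ \sum_{j=1}^H\sigma_j4^{-j}\Big).$$
Use (13) with $M=4^{H+1}$ and $k=4\nu$. At each depth, identify the nodes with distinct columns of $G$. If $v_j$ is the depth-$j$ node on the path to $\psi$, set
$$\Theta_\psi c=\big(c_0\,G\mathbf e_{v_j},\ c_1\,G\mathbf e_{v_j}\big)_{j=1}^{H+1}.$$
This vector has $O(\nu H^2)$ coordinates. We can therefore take an even $\nu\le\bar p$ of order $\bar p/H^2$ and pad with zeros to dimension $\bar p$. If no such $\nu\ge2$ fits, the claimed bound is $\Omega(N)$, which follows by the argument for (10). The tree has at least $4\nu N$ leaves.

We verify (★) with
$$\delta=\frac{4^{-H}}{C'\nu},\qquad\varepsilon=\frac{\delta^{H+2}}\nu,$$
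where $C'$ is a large absolute constant.

Take a mixture of candidates whose image is within $\varepsilon$ of $a$. Let $F_j$ be its mass on frontier nodes of depth $j$. These masses sum to 1, so there is a least $j$ with $F_j\ge\delta^{H+2-j}$. Put $\iota=\sum_{j'<j}F_{j'}$. By minimality,
$$\iota+\nu\varepsilon\le3\delta F_j. \tag{14}$$

Define the mixture averages $\alpha=\mathbb E[\mathbf e_{v_j}]$ and $\beta=\mathbb E[c_1\mathbf e_{v_j}]$. Let $I$ be the set of depth-$j$ nodes with an open parent. Then $|I|\le4\nu$ and $\|\alpha_{I^c}\|_1=\iota$. Select a frontier node $v\in I$ with $\alpha_v\ge F_j/(4\nu)$.

Consider any other mixture whose image is within $\varepsilon$ of $a$, with averages $\alpha',\beta'$. Both $G(\alpha'-\alpha)$ and $G(\beta'-\beta)$ have $\ell_\infty$ norm at most $2\varepsilon$. Since $\alpha$ and $\alpha'$ are probability vectors,
$$\|\alpha'_{I^c}\|_1\le\iota+\|(\alpha'-\alpha)_I\|_1 .$$
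Combining this with (13) and $\varrho<1$ shows that $\|(\alpha'-\alpha)_I\|_1$ and $\|\alpha'_{I^c}\|_1$ are $O(\iota+\nu\varepsilon)$. Entrywise, $|\beta|\le\alpha$ and $|\beta'|\le\alpha'$. Another application of (13) gives the same bound for $\|(\beta'-\beta)_I\|_1$. By (14),
$$|\alpha'_v-\alpha_v|,\ |\beta'_v-\beta_v|\le\Delta,\qquad\text{where }\Delta=C\delta F_j .$$

If $v$ is a leaf and opening it fails, then $\alpha'_v=0$ for such a mixture. This gives $\alpha_v\le\Delta$.

If $v$ is internal and both signs fail, then, as in A.8, there are two such mixtures with
$$\pm(\beta_v^\pm-\mu\alpha_v^\pm)\ge\tfrac12\,4^{-H}\alpha_v^\pm,\qquad|\mu|\le\tfrac13 .$$
Adding these inequalities gives $4^{-H}(\alpha_v-\Delta)\le3\Delta$.

In both cases $\alpha_v\le4^{H+1}\Delta=4CF_j/(C'\nu)$. For large $C'$, this contradicts $\alpha_v\ge F_j/(4\nu)$. Hence (★) holds.

Finally, $\ln(1/\varepsilon)=O(H^2)$, so the hypothesis on $T$ ensures $\varepsilon(T-2)\ge\nu$. Apply Lemma 4 with one round per environment. It gives
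$$\mathbb E\mathcal R\ge\frac{N\nu}8=\Omega\Big(\frac{N\bar p}{\ln^2(N\bar p)}\Big). \qquad ∎$$
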